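\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\HH{\mathbb H}
\def\VV{\mathcal V}
\def\LX{{\rm L}(X)}
\def\imag{\mathop{\rm Im}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{The number of components of the stability region of a retarded delay system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For polynomials with $\deg Q<\deg P\le n$ and a bounded operator $A$, the
transfer function $(P(s)I+Q(s)e^{-sh}A)^{-1}$ is $H^\infty$ stable exactly when the
spectrum of $A$ lies in a certain open subset of the plane. We ask how many components
this set can have. There are at most $34n^2$, whatever the delay. For real $P$ and $Q$
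the set meets the real axis in at most $\lceil n/2\rceil$ intervals, and this is sharp.
In the plane, however, no linear bound holds: for every delay there are real $P$ and $Q$
giving at least $(\frac16-o(1))\,n\log n/\log\log n$ components. The construction also
shows that the linear connectivity bound for quadrature domains does not extend to
many-sheeted rational images of a disc.
\end{abstract}

\noindent {\bf 2020 Subject Classification:} 30C15, 34K20, 47B20, 52C45, 93C43

\section{Introduction}

Let $P$ and $Q\ne0$ be polynomials with $\deg Q<\deg P\le n$, let $h\ge0$, and let $A$ be
a bounded operator on a complex Banach space $X$. Alajyan and Partington
\cite[Thm.~3.2]{AP} proved that the retarded transfer function
\[
G(s)=(P(s)I+Q(s)e^{-sh}A)^{-1}
\]
belongs to $H^\infty(\LX)$ if and only if the spectrum $\sigma(A)$ is contained in
\[
\Omega=\{\lambda\in\CC:\ P(s)+\lambda Q(s)e^{-sh}\ne0 \hbox{ whenever } \re s\ge0\}.
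\]
We call such an operator $A$ {\em stable}, and we call $\Omega$ the {\em stability region}.
If $\Omega$ is disconnected, then there are stable operators that cannot be deformed into
one another without loss of stability. How many components can $\Omega$ have? In
particular, is there a bound that does not involve the delay, and can it be taken linear
in $n$?

For $h=0$ such questions belong to the theory of $D$-decomposition. Gryazina and Polyak
\cite{Gr,GP} showed that the plane of one complex parameter splits into at most
$(n-1)^2+2$ regions on which the number of unstable zeros is constant; see also the survey
\cite{GPT}. For real polynomials there are at most $\lceil n/2\rceil$ intervals of stable
real parameters \cite{GP,BMM}. These arguments count solutions of polynomial equations.
When $h>0$ the curve on which zeros cross the axis is transcendental and winds infinitely
often; methods for analysing it in particular systems can be found in \cite{ZLQL}.

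Our first aim is to obtain bounds valid for every delay. If $Q$ has $\kappa$ zeros in the
open left half-plane, then each straight line meets $\Omega$ in at most $\kappa+1$
intervals. For real $P$ and $Q$ the real axis, which is the relevant line for self-adjoint
$A$, carries at most $1+\lfloor\kappa/2\rfloor\le\lceil n/2\rceil$ intervals. Both bounds
are attained. In the whole plane there are at most $34n^2$ components.\\

Our second and main aim is to show that the planar count is not linear. There are good
reasons to expect that it would be. For $h=0$ the complement of $\Omega$ is the image of a
half-plane under a rational map of degree at most $n$. Two closely related classes of sets
have only linearly many holes: unions of $n$ discs \cite{KLPS}, and bounded quadrature
domains of order $n\ge3$, whose connectivity is at most $2n-4$ by a theorem of Lee and
Makarov \cite{LM}. We know of no earlier superlinear example with a single complex
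parameter, with or without delay. Nevertheless, if $N(n,h)$ denotes the greatest number of
components of $\Omega$ for real $P$ and $Q$ as above, we prove that
\[
\Bigl(\frac16-o(1)\Bigr)\frac{n\log n}{\log\log n}\ \le\ N(n,h)\ \le\ 34n^2
\qquad(n\to\infty),
\]
uniformly in $h\ge0$. We do not determine the exact order of growth.

The lower bound comes from $k^k$ perturbed discs, each of degree $O(k)$, and each having
contact of order greater than $2k$ with others at $k$ exposed boundary points. Inserting a
small pattern at each of many shared contacts is an idea familiar from
Davenport--Schinzel sequences \cite{SA,WP}, and sums of independently chosen polynomials
with prescribed zeros are used in a similar way in coding theory \cite{CZ}. Here the
difficulty is to keep all the contacts exposed using analytic maps of low degree.\\

Throughout, $\CC_+$ is the open right half-plane, $\overline{\CC_+}$ is its closure in
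$\CC$, and $H^\infty$ consists of the bounded analytic functions on $\CC_+$. The open upper
half-plane is $\HH$, and $\overline\HH$ is its closure in the Riemann sphere. Polynomials
may have complex coefficients unless they are called real.

\section{Upper bounds valid for every delay}\label{sec:2}

A common zero of $P$ and $Q$ in $\overline{\CC_+}$ makes $\Omega$ empty, and any other
common zero can be cancelled. We therefore take $P$ and $Q$ coprime, so that
\begin{equation}\label{eq:phi}
\Omega=\CC\setminus\phi(\overline{\CC_+}),\qquad \phi(s)=-\frac{P(s)e^{sh}}{Q(s)} .
\end{equation}
The map $\phi$ is open, and $\phi(s)\to\infty$ as $s\to\infty$ in any half-plane
$\re s\ge-\epsilon$. Hence $\Omega$ is open and $\partial\Omega\subseteq\phi(i\RR)$.

Degenerate cases will be removed by a {\em shift}, that is, by passing to the polynomials
$P(s-\epsilon)$ and $e^{\epsilon h}Q(s-\epsilon)$ with $\epsilon>0$. This replaces
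$\phi(s)$ by $\phi(s-\epsilon)$. The new stability region lies in $\Omega$, and for small
$\epsilon$ it contains any prescribed finite subset of $\Omega$. So if $\Omega$, or its
intersection with a given line, has at least $m$ components, the same is true after any
sufficiently small shift.

We begin with lines, where the tool is the boundary Pick matrix (see \cite{Sar}).

\begin{thm}\label{thm:line}
Let $\deg Q<\deg P$ and $h\ge0$, and let $\kappa$ be the number of zeros of $Q$ in
$\re s<0$, counted with multiplicity. Then $\Omega\cap\ell$ has at most $\kappa+1$
components for every straight line $\ell$. If $P$ and $Q$ are real, then $\Omega\cap\RR$
has at most $1+\lfloor\kappa/2\rfloor$ components.
\end{thm}

\begin{proof}
Suppose that there are at least $m$ components. A shift does not increase $\kappa$. After
one, we may assume that $Q$ has no zeros on $i\RR$ and that $\omega\mapsto\phi(i\omega)$
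meets $\ell$ only transversally. Indeed, $\phi'$ has only countably many zeros, and Sard's
theorem applies to the function $\re s$ on the smooth curve
$\{s:\phi(s)\in\ell,\ \phi'(s)\ne0\}$.

Take distinct components $I_0,\dots,I_{m-1}$ and a point $\lambda_0\in I_0$, and write
$\ell=\lambda_0+u\RR$. Put
\[
\chi(s)=P(s)+\lambda_0Q(s)e^{-sh},\qquad
\psi(s)=\frac{\phi(s)-\lambda_0}{u}=-\frac{\chi(s)e^{sh}}{uQ(s)} .
\]
For $j\ge1$ the endpoint of $I_j$ nearest to $\lambda_0$ is $\lambda_0+ut_j$, where the
$t_j$ are distinct non-zero real numbers, and $t_j=\psi(i\omega_j)$ for some
$\omega_j\in\RR$. The solution $s(t)$ of $\psi(s)=t$ near $i\omega_j$ satisfies
$ts'(t)=\psi/\psi'$. By transversality it crosses the axis with non-zero speed, and it must
move to the left as $|t|$ increases. Therefore
\begin{equation}\label{eq:neg}
\psi(i\omega)\in\RR\setminus\{0\}\quad\hbox{and}\quad
\frac{d}{d\omega}\arg\psi(i\omega)=\re\frac{\psi'(i\omega)}{\psi(i\omega)}<0
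\end{equation}
at each of the $m-1$ distinct points $\omega=\omega_j$.

We claim that \eqref{eq:neg} holds at no more than $\kappa$ points. With the notation
$f^\#(s)=\overline{f(-\bar s)}$ we have
\[
\frac{\psi^\#}{\psi}=\frac{u}{\bar u}\cdot\frac{\chi^\#e^{-2sh}}{\chi}\cdot\frac{Q}{Q^\#}.
\]
The middle factor is bounded and analytic on $\overline{\CC_+}$, since
$\lambda_0\in\Omega$ and $\deg Q<\deg P$, and it is unimodular on $i\RR$. Thus
$\psi^\#/\psi=\Theta/B$, where $\Theta$ is an inner function analytic across $i\RR$ and $B$
is a Blaschke product of degree $\kappa$. The kernel
\[
K_\Theta(s,z)=\frac{1-\Theta(s)\overline{\Theta(z)}}{s+\bar z}
\]
is positive semidefinite and extends continuously to the axis, where
$K_\Theta(i\omega,i\omega)=-\frac{d}{d\omega}\arg\Theta(i\omega)$. The same holds for
$K_B$, which has rank $\kappa$.

Restrict both kernels to finitely many points $i\omega$ satisfying \eqref{eq:neg}. At these
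points $\Theta=B$, so the matrix of $K_B-K_\Theta$ is diagonal, with entries
$-2\frac{d}{d\omega}\arg\psi(i\omega)>0$. The matrix of $K_B$ is therefore positive
definite, and its size is at most $\kappa$. This proves the claim, and so $m-1\le\kappa$.

In the real case take $u=1$. By transversality, $\phi(0)$ is an endpoint of at most one of
the chosen intervals; if there is such an interval, label it $I_0$. Then no $\omega_j$ is
zero, and \eqref{eq:neg} holds at the $2(m-1)$ distinct points $\pm\omega_j$.
\end{proof}

\begin{rem}{\rm
Both bounds are attained for every $\kappa$ and $h$, by Example~\ref{ex:line}. When
$\kappa=0$, as in the three examples that conclude \cite{AP}, the theorem says that
$\Omega$ is convex. That case belongs to the theory of convex directions of Rantzer
\cite{Ran} and of Kharitonov and Zhabko \cite{KZ}.}
\end{rem}

For the planar count, the existence of one stable point limits how far the relevant part of
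the boundary curve can wind. After that we combine the theorems of Rolle and B\'ezout, in
the manner of Khovanskii \cite{Kh}.

\begin{thm}\label{thm:upper}
If $\deg Q<\deg P\le n$ and $h\ge0$, then $\Omega$ has at most $34n^2$ components.
\end{thm}

\begin{proof}
We may take $\deg P=n$. Suppose that there are at least $m\ge1$ components. After a shift,
neither $P$ nor $Q$ vanishes on $i\RR$, and we write
$\phi(i\omega)=r(\omega)e^{i\theta(\omega)}$ with $r>0$ and $\theta$ real-analytic. If
$p(\omega)=|P(i\omega)|^2$ and $q(\omega)=|Q(i\omega)|^2$, then
\[
r^2=\frac pq,\qquad \theta'=\frac{\alpha}{pq},\qquad(\log r)'=\frac{\beta}{pq},
\]
where $\alpha$ and $\beta\ne0$ are real polynomials of degree at most $4n-2$.

Since $\Omega$ is open, we can choose $\lambda_0\in\Omega$ such that the disc
$\Delta=\{|\lambda|<|\lambda_0|\}$ meets $m$ components and $|\lambda_0|$ is not a critical
value of $r$. The set $J=\{\omega:r(\omega)\le|\lambda_0|\}$ consists of at most $n$ compact
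intervals. As $\partial\Omega\cap\Delta\subseteq\phi(iJ)$, it suffices to count the
components of $\Delta\setminus\phi(iJ)$.

First we bound the length $|J|$. Let $\chi(s)=P(s)+\lambda_0Q(s)e^{-sh}$. The function
$\chi(s)/(s+1)^n$ has no zeros in $\overline{\CC_+}$ and has a non-zero limit at infinity
there, so the net increase of $\arg\chi(i\omega)$ along $\RR$ is $n\pi$. Off $J$ the
quotient $\chi/P$ has positive real part, and on $J$ the same is true of
$\chi/(\lambda_0Qe^{-sh})$. Thus on each of at most $2n+1$ intervals the argument of the
appropriate quotient changes by at most $\pi$. The arguments of $P(i\omega)$ and
$Q(i\omega)$ have total variation at most $n\pi$ and $(n-1)\pi$. Hence
\[
n\pi\le n\pi+(n-1)\pi-h|J|+(2n+1)\pi .
\]
It follows that $h|J|\le3n\pi$, and that the variation of $\theta$ on $J$ is at most
$5n\pi$.

Next cut $J$ at the zeros of $\beta$. This gives at most $4n$ intervals on which $r$ is
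strictly monotone. Their images are arcs
\[
\gamma_j=\{te^{i\theta_j(t)}:t\in E_j\},
\]
where $E_j$ is a compact interval, and $\theta_j$ is continuous on $E_j$ and analytic in its
interior. The variations $v_j$ of the $\theta_j$ have sum at most $5n\pi$.

For $j<l$ let $c_{jl}$ be the number of components of $\gamma_j\cap\gamma_l$. If
$\theta_j-\theta_l$ is non-constant on $E_j\cap E_l$, let $z_{jl}$ be the number of its
interior critical points; otherwise put $z_{jl}=0$. Counting multiples of $2\pi$ on each
interval of monotonicity gives
\[
c_{jl}\le1+z_{jl}+\frac{v_j+v_l}{2\pi}.
\]
Each critical point yields two solutions $(x,y)$ and $(y,x)$ of
\[
p(x)q(y)=p(y)q(x),\qquad \alpha(x)\beta(y)=\alpha(y)\beta(x),
\]
and all these solutions are distinct. They are isolated in $\CC^2$: near such a point the
first equation defines a smooth curve with parameter $t$, on which the second says that
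$(\theta_j-\theta_l)'(t)=0$. By B\'ezout's theorem there are at most $4n\cdot8n$ isolated
solutions, so $\sum z_{jl}\le16n^2$.

Finally, start with the circle $\partial\Delta$ and draw the arcs in order. Each meets the
circle at most once, so $\gamma_l$ creates at most $\sum_{j<l}c_{jl}$ new faces. Therefore
\[
m\le1+\sum_{j<l}c_{jl}\le1+\binom{4n}{2}+16n^2+4n\cdot\frac{5n}{2}\le34n^2. \qedhere
\]
\end{proof}

\section{Stability regions with many components}\label{sec:3}

\subsection{Joining rational images}

In view of \eqref{eq:phi}, we need a rational function whose image of $\CC_+$ has many
holes. We first show that such a function can be assembled from separate pieces, at the cost
of adding their degrees. By a {\em piece} we mean a non-constant rational function in
$H^\infty$.

We shall use a standard consequence of Rouch\'e's theorem. If analytic functions $f_\delta$
converge locally uniformly on $\CC_+$ to a non-constant $f$, then each compact subset of
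$f(\CC_+)$ is eventually contained in $f_\delta(\CC_+)$.

\begin{lem}\label{lem:attach}
Let $R$ be either a piece or the function $-s$. Let $T_1,\dots,T_m$ be pieces with
$T_l(\infty)=R(i\omega_l)$, where the $\omega_l\in\RR$ are distinct. Put
$U=R(\CC_+)\cup\bigcup_lT_l(\CC_+)$ and
\[
R_\delta(s)=R(s)+\sum_{l=1}^m
\Bigl[T_l\Bigl(\frac{s-i\omega_l}{\delta}\Bigr)-T_l(\infty)\Bigr].
\]
Given a compact set $\Gamma\subset U$ and $\epsilon>0$, for all small $\delta>0$ we have
$\Gamma\subset R_\delta(\CC_+)$, and $R_\delta(\overline{\CC_+})$ lies within distance
$\epsilon$ of $U$.
\end{lem}

\begin{proof}
Locally uniformly on $\CC_+$ we have $R_\delta(s)\to R(s)$ and
$R_\delta(i\omega_l+\delta s)\to T_l(s)$. The set $\Gamma$ is a finite union of compact
sets, each lying in the image of one of these limits, and the first assertion follows.

Choose disjoint discs about the points $i\omega_l$ on which $|R-R(i\omega_l)|<\epsilon/2$.
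The $l$th bracket tends to zero uniformly outside the $l$th disc. So for small $\delta$ the
value $R_\delta(s)$ is within $\epsilon$ of $T_l((s-i\omega_l)/\delta)$ when $s$ is in the
$l$th disc, and within $\epsilon$ of $R(s)$ when $s$ is in none of them.
\end{proof}

\begin{lem}\label{lem:merge}
Let $T_1,\dots,T_m$ be pieces such that $U=\bigcup_lT_l(\CC_+)$ is connected. Let
$\Gamma\subset U$ be compact and let $O\supset\overline U$ be open. Then there is a piece
$T$ with
\[
\deg T\le\sum_l\deg T_l,\qquad\Gamma\subset T(\CC_+),\qquad\overline{T(\CC_+)}\subset O .
\]
\end{lem}

\begin{proof}
Write $U_l=T_l(\CC_+)$ and $\gamma_l=T_l(i\RR\cup\{\infty\})$, so that $\gamma_l$ is
connected and contains $\partial U_l$.

Let $m=2$. We may assume that neither $U_l$ contains the other, and then $U_1$ meets
$\gamma_2$ and $U_2$ meets $\gamma_1$. If the two curves were disjoint we would have
$\gamma_2\subset U_1$ and $\gamma_1\subset U_2$, and the bounded open set $U$ would be
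closed. So the curves meet. After composing with automorphisms of $\CC_+$ we have
$T_2(\infty)=T_1(0)$, and Lemma~\ref{lem:attach} applies.

For larger $m$, cover $\Gamma$ by compact sets $\Gamma_l\subset U_l$ such that $\Gamma_l$
meets $\Gamma_{l'}$ whenever $U_l$ meets $U_{l'}$. Take two overlapping images, say $U_1$
and $U_2$, and apply the case $m=2$ to $\Gamma_1\cup\Gamma_2$ and $O$. The resulting $m-1$
pieces again satisfy the hypotheses, and we finish by induction.
\end{proof}

The delay can be introduced at the end, by a change of time scale.

\begin{lem}\label{lem:delay}
Let $R$ be rational with $R(s)+s\in H^\infty$, let $\Gamma\subset R(\CC_+)$ be compact, and
let $Z\subset\CC\setminus R(\overline{\CC_+})$ be finite. Given $h\ge0$, write
$R(cs)=-P(s)/Q(s)$ in lowest terms. Then $\deg Q<\deg P=\deg R$, and for all large $c>0$ the
stability region contains $Z$ and is disjoint from $\Gamma$.
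\end{lem}

\begin{proof}
The statement on degrees holds because $R$ has a pole at infinity. The complement of
$\Omega$ is the image of $\overline{\CC_+}$ under $R(s)e^{sh/c}$. As $c\to\infty$ these
functions converge to $R$ uniformly on bounded subsets of $\overline{\CC_+}$, so their images
eventually contain $\Gamma$. Their moduli are at least $|R(s)|$, which tends to infinity
with $|s|$, so they eventually omit $Z$.
\end{proof}

\subsection{The main construction}

\begin{prop}\label{prop:main}
For each integer $k\ge2$ there is a piece $T$ of degree at most $(6k+2)k^k$, with
$\|T\|_\infty<2$ and $0\in T(\CC_+)$, having the following property. The set
$T(\CC_+)\cap\CC_+$ contains $(k^2-1)k^k$ Jordan curves with pairwise disjoint interiors,
each of which surrounds a point outside $\overline{T(\CC_+)}$.
\end{prop}

\begin{proof}
We work in the variable $t=is\in\HH$. The function $R_0(t)=i(t-i)/(t+i)$ maps $\HH$ onto the
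unit disc, and maps $1,\dots,k$ into $\CC_+$. Let $\VV$ be the space of functions
$p(t)/(t+i)^{4k}$ with $p$ a polynomial of degree at most $4k$; these are the polynomials in
$R_0$ of degree at most $4k$. Thus $R_0$ has an open neighbourhood $\VV_0$ in $\VV$ whose
members are injective on the set $D=\{|R_0|<2\}\supset\overline\HH$, vanish somewhere in
$\HH$, and have modulus less than $2$ on $\overline\HH$.

Put $d=2k$. For $1\le j\le k$, Hermite interpolation provides $b_j\in\VV$ with a zero of
order at least $d+2$ at $j$ and with
\begin{equation}\label{eq:b}
b_j(l)=R_0'(l),\qquad b_j'(l)=0\qquad(1\le l\le k,\ l\ne j),
\end{equation}
since there are $4k$ conditions in all. For $1\le a\le k$ define the polynomial
\[
q_a(x)=4^{k+1}\prod_{l=0}^{k-1}(x-a-lk)^2-2,
\]
of degree $d$. At each of the integers $1,\dots,k^2$ one of the $q_a$ equals $-2$, while on
$\mathbb Z+\frac12$ all of them are at least $2$.

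With small positive parameters $\tau$ and $\rho$, set
\[
S_{j,a}(t)=\tau ak^jb_j(t)
+iR_0'(j)\Bigl(\frac{j+i}{t+i}\Bigr)^{d}\rho^{d+1}q_a\Bigl(\frac{t-j}{\rho}\Bigr)\in\VV .
\]
The second term is a polynomial in $\rho$ that vanishes at $\rho=0$, so we may also allow
$\rho=0$. For each $v\in\{1,\dots,k\}^k$ let
\[
R_v=R_0+\sum_{j=1}^kS_{j,v_j}.
\]
Although there are $k$ summands, $R_v$ lies in $\VV$ and has degree at most $4k$.

A {\em row in direction $j$} is a set $w$ of $k$ vectors $v$ that differ only in the $j$th
coordinate. There are $k\cdot k^{k-1}=k^k$ rows. When a row $w$ is under discussion, $j$
always denotes its direction. The quantities
\[
C_w=R_0+\sum_{l\ne j}S_{l,v_l},\qquad \xi_w=\sum_{l\ne j}v_lk^l
\]
do not depend on the choice of $v\in w$, and $R_v=C_w+S_{j,v_j}$ for $v\in w$. Different rows
in the same direction have different values of $\xi_w$.

We choose $\tau$ first, then a further parameter $r$, and finally $\rho$.

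\medskip\noindent{\em Step 1: each row has its own exposed point.}
Take $\rho=0$ and put
\[
\lambda_w=C_w(j)=R_0(j)+\tau\xi_wR_0'(j).
\]
For small $\tau$ all the $R_v$ and $C_w$ belong to $\VV_0$, and the $\lambda_w$ are distinct
points of $\CC_+$. We claim that also
\begin{equation}\label{eq:exposed}
\lambda_w\notin R_v(\overline\HH)\qquad\hbox{if }v\notin w .
\end{equation}
Suppose that $R_v(t)=\lambda_w$ with $t\in\overline\HH$. Then $R_0(t)=R_0(j)+O(\tau)$, so
$t=j+O(\tau)$. Let $w'\ne w$ be the row in direction $j$ containing $v$. By \eqref{eq:b} and
the zero of $b_j$ at $j$,
\[
R_v(t)=R_0(t)+\tau\xi_{w'}R_0'(j)+O(\tau^3),
\]
and therefore $R_0(t)=R_0(j)+\tau(\xi_w-\xi_{w'})R_0'(j)+O(\tau^3)$. Since $R_0'(j)$ is
tangent to the unit circle at $R_0(j)$, we obtain
\[
|R_0(t)|^2=1+\tau^2(\xi_w-\xi_{w'})^2|R_0'(j)|^2+O(\tau^3)>1
\]
for small $\tau$, a contradiction. We now fix $\tau$ so that all these statements hold.

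\medskip\noindent{\em Step 2: a small piece on the opposite side.}
For each row we construct a function on the lower half-plane that has a small image and
agrees with $C_w$ to high order at $j$. Let
\[
g(z)=z\Bigl(1-\Bigl(\frac{z}{z-i}\Bigr)^{d+2}\Bigr).
\]
For $\imag z\le0$ we have $|z|<|z-i|$, and $g(\infty)=-i(d+2)$. Hence $|g(z)|$ is comparable
to $\min(|z|,1)$ on the closed lower half-plane.

For $r>0$ and small $\rho\ge0$, let $e_w$ be the Taylor polynomial of degree $d+1$ at $z=0$
of
\[
\Bigl(\frac{C_w(j+rz)-C_w(j)}{rC_w'(j)}-z\Bigr)(z-i)^{d+2}.
\]
It vanishes at $0$, and its coefficients are $O(r)$ uniformly for small $\rho$. Define
\[
F_w(j+rz)=C_w(j)+rC_w'(j)\Bigl(g(z)+\frac{e_w(z)}{(z-i)^{d+2}}\Bigr).
\]
Then $F_w$ is rational of degree at most $d+2$. For small $r$ there are constants
$c_1,c_2>0$, independent of $r$ and $\rho$, such that
\begin{equation}\label{eq:size}
c_1\min(|t-j|,r)\le|F_w(t)-C_w(j)|\le c_2r\qquad(t\in-\overline\HH).
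\end{equation}
Fix $r$ so small that, at $\rho=0$, each set $F_w(-\overline\HH)$ lies in $\{|\lambda|<2\}$
and contains no $\lambda_{w'}$ with $w'\ne w$. By construction,
\begin{equation}\label{eq:contact}
F_w(t)=C_w(t)+O(|t-j|^{d+2})\qquad(t\to j),
\end{equation}
uniformly for small $\rho$. In particular, $F_w$ is injective on a neighbourhood of $j$ that
does not depend on $\rho$.

\medskip\noindent{\em Step 3: opening the contacts.}
Let $M=1+\max_{1\le x\le k^2}q_1(x)\ge3$. On the rectangle $[1,k^2]\times[-1,M]$ consider the
map
\[
\Lambda_w(x,y)=C_w(j+\rho x+i\rho^{d+1}y).
\]
It is injective for small $\rho>0$, and its image shrinks to $\lambda_w$ as $\rho\to0$. So
for small $\rho$ these images are pairwise disjoint and lie in $\CC_+$. By \eqref{eq:exposed}
and the choice of $r$, the image of $\Lambda_w$ also avoids $R_v(\overline\HH)$ for
$v\notin w$, and $F_{w'}(-\overline\HH)$ for $w'\ne w$.

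To deal with the remaining functions, let $(f,q)$ be either $(R_v,q_{v_j})$ with $v\in w$, or
$(F_w,0)$. The definition of $S_{j,a}$, together with \eqref{eq:b} and \eqref{eq:contact},
gives
\begin{align*}
f(j+\rho z)&=C_w(j+\rho z)+i\rho^{d+1}R_0'(j)q(z)+O(\rho^{d+2}),\\
C_w'(j+\rho z)&=R_0'(j)+O(\rho),
\end{align*}
uniformly for bounded $z\in\CC$. Consequently
\[
\frac{f(j+\rho x+i\rho^{d+1}\zeta)-\Lambda_w(x,y)}{i\rho^{d+1}R_0'(j)}
=\zeta-y+q(x)+O(\rho),
\]
uniformly for bounded $\zeta\in\CC$ and $(x,y)$ in the rectangle. By Rouch\'e's theorem the
equation $f(t)=\Lambda_w(x,y)$ has a solution $t=j+O(\rho)$ with
\begin{equation}\label{eq:side}
\imag t=\rho^{d+1}\bigl(y-q(x)+O(\rho)\bigr).
\end{equation}
If $f=R_v$, there is no other solution in $\overline\HH$, by injectivity on $D$. If $f=F_w$,
there is no other solution in $-\overline\HH$, since \eqref{eq:size} forces any such solution
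to lie within $O(\rho)$ of $j$, where $F_w$ is injective.

Fix a sufficiently small $\rho>0$. From \eqref{eq:side} we read off the following.
\begin{itemize}
\item If $x$ is an integer, then $\Lambda_w(x,y)\in R_v(\HH)$ for all $y\in[-1,M]$, where
$v\in w$ is chosen with $q_{v_j}(x)=-2$.
\item For all $x\in[1,k^2]$ we have $\Lambda_w(x,-1)\in F_w(-\HH)$, and
$\Lambda_w(x,M)\in R_v(\HH)$ for the $v\in w$ with $v_j=1$.
\item If $x\in\mathbb Z+\frac12$, then $\Lambda_w(x,1)$ lies in none of the sets
$R_v(\overline\HH)$ or $F_{w'}(-\overline\HH)$.
\end{itemize}
Let $U$ be the union of all the sets $R_v(\HH)$ and $F_w(-\HH)$. For $1\le l<k^2$ the map
$\Lambda_w$ takes the boundary of $[l,l+1]\times[-1,M]$ to a Jordan curve in $U$, which
surrounds the point $\Lambda_w(l+\frac12,1)\notin\overline U$. We obtain $(k^2-1)k^k$ curves
with disjoint interiors.

The set $U$ is connected, because every $R_v(\HH)$ contains $0$, and $F_w(-\HH)$ shares the
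point $\Lambda_w(1,-1)$ with some $R_v(\HH)$. The pieces $R_v(is)$ and $F_w(-is)$ have total
degree at most $4k\cdot k^k+(2k+2)k^k$. Apply Lemma~\ref{lem:merge}, taking for $\Gamma$ the
curves together with $0$, and for $O$ the disc $\{|\lambda|<2\}$ with the points
$\Lambda_w(l+\frac12,1)$ removed.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:lower}
Let $h\ge0$, and let $k\ge2$ and $m\ge1$ be integers. There are real polynomials with
\[
\deg Q<\deg P\le1+2m(6k+2)k^k
\]
whose stability region has at least $2m(k^2-1)k^k$ components. Consequently
\[
N(n,h)\ge\Bigl(\frac16-o(1)\Bigr)\frac{n\log n}{\log\log n}\qquad(n\to\infty),
\]
uniformly in $h\ge0$.
\end{thm}

\begin{proof}
Take $T$ from Proposition~\ref{prop:main}. The set $T(\CC_+)$ is bounded and contains $0$, so
its boundary meets $i\RR$. After composing with an automorphism of $\CC_+$ we may suppose
that $T(\infty)\in i\RR$. For $1\le l\le m$ put
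\[
T_l(s)=T(s)+5il,\qquad T_{-l}(s)=\overline{T_l(\bar s)} .
\]
The images of these $2m$ pieces lie in pairwise disjoint closed discs of radius $2$.
Translating and reflecting the curves of the proposition, we obtain $2m(k^2-1)k^k$ Jordan
curves with disjoint interiors. Let $\Gamma$ be their union, and let $Z$ be the set of the
corresponding surrounded points. Then $Z$ is at positive distance from the left half-plane
and from the images of all the pieces.

Apply Lemma~\ref{lem:attach} with $R(s)=-s$ and $\omega_{\pm l}=iT_{\pm l}(\infty)$. These
are distinct real numbers and $\omega_{-l}=-\omega_l$, so $R_\delta$ has real coefficients.
Its degree is at most $1+2m\deg T$, and for small $\delta$ it satisfies the hypotheses of
Lemma~\ref{lem:delay}. That lemma gives real $P$ and $Q$ with $Z\subset\Omega$ and
$\Gamma\cap\Omega=\emptyset$. The points of $Z$ then lie in different components of $\Omega$.

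For the last assertion take $k=\lfloor\log n/\log\log n\rfloor$, so that $k^{k+1}=o(n)$, and
take the largest $m$ with $1+2m(6k+2)k^k\le n$. The number of components is at least
$(1-o(1))\,n(k^2-1)/(6k+2)$.
\end{proof}

\subsection{Examples}

We finish with the sharpness of Theorem~\ref{thm:line} and with two of the classes of
operators considered in \cite{AP}.

\begin{ex}\label{ex:line}{\rm
Let $m\ge0$, and for $1\le l\le m$ put $r_l=(l^2+\frac1{16})^{1/2}$ and
$T_l(s)=2r_l/(s+1)-il$. The image of $T_l$ is the disc with centre $r_l-il$ and radius $r_l$,
which meets the real axis in $(r_l-\frac14,r_l+\frac14)$. Since $0<r_l-l<\frac1{32}$, these
discs cover $\Gamma=\{1,\dots,m\}$, and their closures avoid
$Z=\{\frac12,\frac32,\dots,m+\frac12\}$.

Apply Lemma~\ref{lem:attach} with $R(s)=-s$ and $\omega_l=l$, and then
Lemma~\ref{lem:delay}. For any given $h$ we obtain $P$ and $Q$ with $\kappa=\deg Q=m$ such
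that $\Omega\cap\RR$ has $m+1$ components. If the reflected pieces $\overline{T_l(\bar s)}$
are attached as well, then $P$ and $Q$ are real, $\kappa=\deg Q=2m$ and $\deg P=2m+1$, and
there are again $m+1$ components. Multiplying both polynomials by $s+1$ covers odd $\kappa$.
Thus both bounds of Theorem~\ref{thm:line} are attained, and for real systems with
$\deg Q<\deg P\le n$ the greatest number of stable real intervals is exactly
$\lceil n/2\rceil$, for every delay.}
\end{ex}

\begin{ex}{\rm
Suppose that $\Omega$ has $m\ge1$ components. Along a path of stable complex $d\times d$
matrices, the number of eigenvalues in each component is constant. Conversely, two stable
matrices with the same numbers can be joined by such a path: pass to Schur triangular form
through unitary conjugations, shrink the off-diagonal entries, reorder, and move the
eigenvalues within their components. So the set of stable matrices has exactly
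$\binom{m+d-1}{d}$ components. For fixed $d$ and any delay, this number is always
$O(n^{2d})$, and for large $n$ it can exceed $c_d(n\log n/\log\log n)^d$ with $c_d>0$.}
\end{ex}

\begin{ex}{\rm
Let $A$ be multiplication on $H^2(\CC_+)$ by the function $T$ of
Proposition~\ref{prop:main}. It is subnormal, its spectrum is $\overline{T(\CC_+)}$, and by
Kronecker's theorem on Hankel operators $A^*A-AA^*$ has rank $\deg T\le(6k+2)k^k$. The
spectrum has at least $(k^2-1)k^k$ holes. Hence the number of holes in a rational image of a
closed disc is not bounded by any constant multiple of the degree, and the bound $2n-4$ of
\cite{LM} has no linear counterpart once sheets are allowed to overlap.

Holes in the spectrum never affect stability. If $\Omega$ is non-empty, then by
\eqref{eq:phi} its complement in the Riemann sphere is connected and contains $\infty$.
So $\Omega$ contains the holes of each of its compact subsets. In particular, the sufficient
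condition and the necessary condition in \cite[Cor.~3.6]{AP} coincide, and a subnormal
operator is stable if and only if its minimal normal extension is stable.}
\end{ex}

\end{document}
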